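# Limits of Surrogate-Likelihood Inference: Rounds, Hessians and the Local Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication-efficient surrogate likelihood (CSL) method of Jordan, Lee and Yang matches the pooled estimator on $N$ observations in $T$ rounds if each machine holds $n\gg N^{1/(T+1)}$ of them. We determine how far this requirement can be lowered when machines report arbitrary, adaptively chosen linear functionals of their local losses. Let $D=d(d+3)/2$ be the size of a gradient and a Hessian together. With fewer than $D$ numbers per machine in total, the rate of CSL is optimal up to a constant, and this threshold is exact in every dimension $d$. With fewer than $(s+1)D$ numbers, $s\le T$, one needs $n\log^3n\gtrsim N^{1/\alpha}$, where $\alpha+1$ is the largest product of $s+1$ positive integers with sum $T+s+2$. CSL with $s$ well-timed Hessian exchanges attains this exponent. We also show that the $n^{-1/2}$ error of the surrogate posterior cannot be reduced with fewer than $D$ pooled numbers.

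## 1 Introduction

How little data can each machine hold before a distributed estimator must lose accuracy? Jordan, Lee and Yang (2016) gave an influential sufficient condition. In their CSL method, a host machine adds a linear term to its own loss so that its gradient at the current estimate equals the pooled gradient. Each round of gradient exchange shrinks the error by a factor of order $n^{-1/2}$. Hence $T$ rounds suffice when $N=o(n^{T+1})$. Their paper closes by asking for a sharp lower bound on $n$.

The design of CSL rests on a judgment that gradients are worth sending and Hessians are not. There are many intermediate choices, such as selected Hessian entries, Hessian–vector products, sketches, and loss values at scattered points. Each of these is a *linear functional* of the local loss, so its average over the machines is the same functional of the pooled loss. One might expect a well-chosen part of the Hessian to improve the rate at least somewhat.

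In this paper we show that it does not, and we answer the question of Jordan, Lee and Yang for protocols with linear messages. First, no such protocol improves on the rate $n^{-(T+1)/2}$ until each machine has sent $D=d(d+3)/2$ numbers. With exactly $D$ numbers an improvement is possible. Second, mark a round whenever the count of numbers sent since the last mark reaches $D$. Then CSL, with a Hessian exchange at each marked round, has a worst-case rate at least as good as the original protocol, up to logarithms. This determines the trade-off among local sample size, rounds and communication, to within one gradient per round. Third, the same threshold $D$ governs posterior approximation.

Earlier statistical lower bounds mainly count bits in problems such as mean estimation and linear regression (Zhang et al., 2013; Braverman et al., 2016). For general convex losses, Salehkaleybar et al. (2021) treat a single round. On the algorithmic side, Fan et al. (2023) refine CSL with geometric convergence. Huang and Huo (2019) exchange Hessians for a Newton step, and Duan et al. (2020) put the pooled Hessian into the surrogate. Our upper bound combines this second-order surrogate with the classical idea of reusing a Jacobian (Shamanskii, 1967; Brent, 1973). The main contribution here is the matching lower bound.

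The closest lower bounds come from optimization and numerical linear algebra. Arjevani and Shamir (2015) bound the number of rounds for similar local objectives. Their multi-round results assume a span condition and a large dimension, and they note that their constructions do not cover randomly partitioned data. Brent et al. (1973), Arjevani et al. (2019) and Wu et al. (2026) study queries for derivatives at points. Braverman et al. (2020) study matrix–vector queries. Kacham and Woodruff (2023) allow general linear measurements and bound the rounds needed for high-dimensional low-rank recovery. Our bounds allow general linear functionals of a non-quadratic loss, apply to a host with its own i.i.d. sample, and give exact exponents in fixed dimension.

Section 2 describes the setting, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Background and problem formulation

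### 2.1 Regular models with distributed data

There are $k\ge2$ machines, each with $n$ i.i.d. observations from a common distribution, and $N=nk$. Machine 1 is the host. For a known loss $\mathcal L(\theta;z)$ on $\Theta\subset\mathbb R^d$, let $\mathcal L_j$ be the average loss on machine $j$. Put
$$\mathcal L_N=\frac1k\sum_{j=1}^k\mathcal L_j,\qquad \mathcal L^*=\mathbb E\,\mathcal L_1,\qquad \Delta=\mathcal L_N-\mathcal L_1 .$$
The minimizers of $\mathcal L^*$, $\mathcal L_N$ and $\mathcal L_1$ are $\theta^*$, $\hat\theta$ and $\hat\theta_1$. We write $\delta=n^{-1/2}$. Norms are Euclidean or spectral unless marked.

The dimension and the number of rounds are fixed as $n\to\infty$, while $k$ and the model may depend on $n$. We call the model *regular* if the following hold with constants independent of $n$.

**Assumption RA (Parameter space).** $\Theta$ is compact and convex, and contains a ball $U$ of fixed radius $\rho$ about $\theta^*$.

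**Assumption RB (Curvature).** $\nabla^2\mathcal L^*(\theta^*)\succeq\mu_-I$ with $\mu_->0$.

**Assumption RC (Consistency).** $\hat\theta_1-\theta^*$ and $\hat\theta-\theta^*$ tend to zero in probability.

**Assumption RD (Smoothness).** $\nabla^2\mathcal L(\cdot\,;z)$ is $M(z)$-Lipschitz on $U$. The second moments of $M(Z)$, $\nabla\mathcal L(\theta^*;Z)$ and $\nabla^2\mathcal L(\theta^*;Z)$ are bounded.

These follow from Assumptions PA–PD of Jordan et al. (2016). The models in our lower bounds satisfy PA–PD as well, including the sixteenth-moment conditions.

### 2.2 Linear protocols

In round $t$ of a *linear protocol*, the host broadcasts $q_t$ linear functionals, each acting on functions of $\theta$. For each such functional $\lambda$, every machine $j$ returns the real number $\lambda(\mathcal L_j)$. The functionals may depend in any measurable way on the host's sample, a random seed and all earlier replies. After $T$ rounds the host outputs $\tilde\theta$. Its computation and its broadcasts are unrestricted.

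We call $(q_1,\dots,q_T)$ the *schedule*. The protocol is *pooled* if the host uses the replies only through the averages $\lambda(\mathcal L_N)$.

**Example (Derivatives and sketches).** CSL is a pooled linear protocol with $q_t=d$. The distributed Newton method is one with $q_t=D$. Methods built on pooled Hessian–vector products or linear Hessian sketches also belong to the class. Averaging local minimizers does not.

**Example (Quadratic losses).** Let $\mathcal V$ be the space of pairs $\psi=(b,A)$, with $b\in\mathbb R^d$ and $A$ symmetric. We identify $\psi$ with a function and give it a norm by
$$\psi(x)=\langle b,x\rangle+\tfrac12x^\top Ax,\qquad\|\psi\|^2=\|b\|^2+\|A\|_F^2 .$$
Then $\dim\mathcal V=D$. The minimizer of $\frac12\|x\|^2+\delta\psi(x)$ is
$$-\delta b+\delta^2Ab-\delta^3A^2b+\cdots,$$
and each gradient exchange reveals one more term.

Could other functionals reveal the terms faster? Counting dimensions does not settle this, because the pairs with a given minimizer form an affine subspace of codimension only $d$. We will show that a single unmeasured direction of $\mathcal V$ is enough to prevent any speed-up.

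## 3 Main results and their consequences

### 3.1 $M$-estimation below the cost of one Hessian

Call a $T$-round linear protocol *short* if either of the following holds.

- It uses fewer than $D$ functionals in total. Their division among the rounds may depend on the data.
- It requests one gradient per round, and $T\le d$.

Let $\Theta$ be the closed unit ball, and consider the model
$$\mathcal L(\theta;z)=\tfrac12\|\theta\|^2+z(\theta),\qquad Z\sim\mathcal N(\mu,I)\ \text{ on }\mathcal V.\tag{1}$$
It is regular when $\|\mu\|=O(\delta)$.

**Theorem 3.1.** *Fix $d$, $T$ and $\epsilon>0$. There are $c,R>0$ such that the following holds for all large $n$ and all $k\ge2$. For every short protocol there is a $\mu$ with $\|\mu\|\le R\delta$ for which, in model (1),*
$$\mathbb P\big(\|\tilde\theta-\theta^*\|\ge c\,n^{-(T+1)/2}\big)\ge1-\epsilon .$$

A short protocol can therefore be $\sqrt N$-consistent only if $N=O(n^{T+1})$. This is the range in which CSL is $\sqrt N$-consistent.

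**Example (Linear regression).** The obstruction is also present in a well-specified model. Let
$$(x,y)\sim\mathcal N(0,\Omega)\ \text{ on }\mathbb R^{d+1},\qquad\mathcal L(\theta;x,y)=\tfrac12(y-x^\top\theta)^2,\qquad\|\Omega-I\|_F\le\delta .\tag{2}$$

**Theorem 3.2.** *Fix $d$, $T$ and $\epsilon>0$. There is $c>0$ such that, for all large $n$, all $k\ge2$ and every short pooled protocol, some $\Omega$ in (2) satisfies*
$$\mathbb P\big(\|\tilde\theta-\hat\theta\|\ge c\,n^{-(T+1)/2}\big)\ge1-\epsilon .$$

One more number is enough to break these bounds.

**Theorem 3.3.** *Suppose $q_t\ge d$ for all $t$ and $\sum_tq_t\ge D$. There is a pooled linear protocol with this schedule such that, in every regular model,*
$$\|\tilde\theta-\hat\theta\|=O_p\big(n^{-(T+2)/2}\log^Tn\big).$$

The protocol adds a small multiple of one Hessian entry to each gradient coordinate. In the last round it separates the two by differencing, as in the secant method (Wolfe, 1959). Thus, at CSL's own message length $d$, the first improvement comes exactly at round $\lceil(d+3)/2\rceil$. With gradients alone it cannot come before round $d+1$.

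### 3.2 $M$-estimation with a general communication budget

Now fix a schedule in advance. Set $t_0=0$. Let the *checkpoint* $t_l$ be the first round $t$ with
$$q_{t_{l-1}+1}+\dots+q_t\ge D .$$
If there are $s$ checkpoints, put $t_{s+1}=T+1$ and define
$$\alpha=\prod_{l=0}^{s}(t_{l+1}-t_l+1)-1 .\tag{3}$$

**Theorem 3.4.** *Fix $d$, a schedule and $\epsilon>0$. For every large $n$ there are a loss and a family of distributions, regular with constants independent of $n$, with the following property. For every $k\ge2$ and every linear protocol with this schedule, some distribution in the family satisfies*
$$\mathbb P\big(\|\tilde\theta-\theta^*\|\ge(n\log^3n)^{-\alpha/2}\big)\ge1-\epsilon .$$

**A matching algorithm.** Choose any rounds $1\le t_1<\dots<t_s\le T$. Set $\theta^{(0)}=\hat\theta_1$ and $B_0=0$. Let $\mathcal B$ be the set of points of $\Theta$ within $n^{-1/4}$ of $\hat\theta_1$. For $t=1,\dots,T$:

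1. Collect the gradients at $\theta^{(t-1)}$.
2. If $t\in\{t_1,\dots,t_s\}$, also collect the Hessians there and set $B_t=\nabla^2\Delta(\theta^{(t-1)})$. Otherwise set $B_t=B_{t-1}$.
3. Let $\theta^{(t)}$ minimize over $\mathcal B$ the surrogate
$$\tilde{\mathcal L}_t(\theta)=\mathcal L_1(\theta)+\langle\nabla\Delta(\theta^{(t-1)}),\theta\rangle+\tfrac12(\theta-\theta^{(t-1)})^\top B_t(\theta-\theta^{(t-1)}).\tag{4}$$

For $s=0$ this is iterated CSL. In general each machine sends $sD+(T-s)d$ numbers.

**Theorem 3.5.** *In every regular model, with $\alpha$ as in (3),*
$$\|\theta^{(T)}-\hat\theta\|=O_p\big(n^{-\alpha/2}+(nN)^{-1/2}\big).$$

When $N=o(n^\alpha)$, this gives $\sqrt N(\theta^{(T)}-\hat\theta)\to0$ in probability. The usual sandwich confidence regions may then be centered at $\theta^{(T)}$.

It remains to optimize the checkpoints. For $0\le s\le T$, write $T+s+2=u(s+1)+v$ with integers $u$ and $0\le v\le s$, and set
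$$\alpha(T,s)=u^{\,s+1-v}(u+1)^v-1 .$$

**Corollary 3.6.** *Allow $T$ rounds and $Q$ numbers per machine in total, and let $s=\min\{T,\lfloor Q/D\rfloor\}$.*

*(a) If $N/(n\log^3n)^{\alpha(T,s)}\to\infty$, then no schedule admits a linear protocol that is $\sqrt N$-consistent in all regular models.*

*(b) If $Q\ge sD+(T-s)d$ and $N=o(n^{\alpha(T,s)})$, then the algorithm above, with suitable $t_1,\dots,t_s$, stays within the budget and is asymptotically equivalent to $\hat\theta$.*

The critical local sample size is thus $N^{1/\alpha(T,s)}$. The first values of $\alpha(T,s)$ are as follows.

| | $s=0$ (CSL) | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|---|
| $T=1$ | 2 | 3 | | | | |
| $T=2$ | 3 | 5 | 7 | | | |
| $T=3$ | 4 | 8 | 11 | 15 | | |
| $T=4$ | 5 | 11 | 17 | 23 | 31 | |
| $T=5$ | 6 | 15 | 26 | 35 | 47 | 63 |

If $N=n^\kappa$ with $\kappa$ large, CSL needs about $\kappa$ rounds. A single Hessian, sent halfway through, reduces this to about $2\sqrt\kappa$. No fixed budget allows fewer than $\log_2(\kappa+1)-1$ rounds. Raising the budget from $sD+(T-s)d$ to any value below $(s+1)D$ leaves the exponent unchanged.

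### 3.3 Bayesian inference

Theorem 3.8 of Jordan et al. (2016) bounds the distance from the surrogate posterior to the full posterior. The bound contains a term $(\log N)^2/\sqrt n$ that does not shrink with further rounds. Apart from the logarithms, this term is necessary.

In model (2), let $\pi_N\propto\exp(-N\mathcal L_N)$ on the unit ball. This is the posterior computed with a uniform prior and unit noise variance.

**Theorem 3.7.** *Fix $d$, $T$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$ and all $k\ge2$. For every short pooled protocol that outputs a distribution $\tilde\pi$, some $\Omega$ in (2) satisfies*
$$\mathbb P\big(\|\tilde\pi-\pi_N\|_1\ge c/\sqrt n\big)\ge1-\epsilon .$$

The threshold is again exact, since $D$ functionals determine $\pi_N$ in this model.

## 4 Discussion

Among linear protocols, the surrogate likelihood with occasional Hessian exchanges achieves the best possible exponent.

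Some restriction on the messages is necessary. Under additional smoothness, Yin (2022) combines gradients with local minimizers and obtains $\|\tilde\theta-\hat\theta\|=O_p(n^{-3/2}+k^{-1}n^{-1/2})$ in one round of $2d$ numbers. For $d\ge2$, Theorem 3.1 shows that linear messages of that length cannot do this. Our results do not cover nonlinear messages, different functionals for different machines, or the sparse high-dimensional setting.

Three questions remain within the linear model. We have not found the exponent for budgets in the windows $sD\le Q<sD+(T-s)d$. Theorem 3.4 loses a factor $\log^3n$ in the local sample size. Finally, that theorem assumes that message lengths are fixed in advance, whereas Theorem 3.1 does not.

## Appendix A. Proofs of main results

Constants $C$ do not depend on $n$, $k$ or the protocol.

We use a standard fact about Gaussian measures (see Traub et al., 1988). Suppose $\xi\sim\mathcal N(w,\sigma^2I)$ is observed through adaptively chosen linear functionals. Given the answers, $\xi$ is Gaussian, and its covariance is $\sigma^2$ times the projection onto the common kernel of the functionals. This follows by induction, because each functional is fixed once the earlier answers are.

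### A.1 Proof of Theorem 3.1

A *$T$-round scheme* is a deterministic measurable procedure that observes $\xi\in\mathcal V$ through $T$ batches of linear functionals. Each batch is chosen from the earlier answers, and the procedure then outputs $\hat m\in\mathbb R^d$. Let $K_t\subset\mathcal V$ be the common kernel of the first $t$ batches, with $K_0=\mathcal V$.

For $\gamma>0$, a symmetric $H$ with $\|H-I\|\le1/2$, and $\xi=(b,A)$, let
$$m(\xi)=-\gamma(H+\gamma A)^{-1}b .$$
This is the stationary point of $\frac12x^\top Hx+\gamma\xi(x)$. The following lemma is proved in Appendix B.1.

**Lemma A.1.** *Fix $d$, $T\ge0$, $R\ge1$ and $\epsilon>0$. There is $\eta>0$ such that, for all $\gamma\le1/(16R)$, all such $H$ and every $T$-round scheme,*
$$\operatorname{vol}\big\{\xi:\ \|\xi\|\le R,\ K_T\ne\{0\},\ \|\hat m-m(\xi)\|\le\eta\gamma^{T+1}\big\}\le\epsilon .$$

In model (1), draw $\mu=\delta\xi$ with $\xi\sim\mathcal N(0,I)$. Let $\mathcal G$ be generated by the seed, the host's sample, and the noise vectors $Z_{ij}-\mu$ of all machines $j\ge2$. If $\bar Z_1$ is the host's sample mean, then
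$$\xi\mid\mathcal G\sim\mathcal N\big(\sqrt n\,\bar Z_1/2,\ I/2\big).\tag{5}$$
In particular, the conditional density of $\xi$ is at most one.

Each reply $\lambda(\mathcal L_j)$ equals $\delta\lambda(\xi)$ plus a quantity determined by $\lambda$ and $\mathcal G$. So, given $\mathcal G$, the protocol is a $T$-round scheme.

For a short protocol, $K_T\ne\{0\}$. This is clear if there are fewer than $D$ functionals. If the protocol requests at most $d$ gradients, some nonconstant affine function $\ell$ vanishes at all the query points, and then $\ell^2-\ell(0)^2\in K_T$.

Choose $R$ with $\mathbb P(\|\xi\|>R)\le\epsilon/2$. For $\|\xi\|\le R$ and large $n$, we have $\theta^*=m(\xi)$ with $H=I$ and $\gamma=\delta$. Apply Lemma A.1 with $\epsilon/2$. With probability at least $1-\epsilon$, both $\|\xi\|\le R$ and $\|\tilde\theta-\theta^*\|>\eta\delta^{T+1}$. The same probability bound must hold for some fixed $\xi$. ∎

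### A.2 Proof of Theorem 3.2

Draw $\Omega=I+\delta\Xi$, with $\Xi$ uniform on the unit Frobenius ball of symmetric matrices. Let $S_1$ be the host's second-moment matrix. The pooled second-moment matrix is
$$S=k^{-1}S_1+(1-k^{-1})\,\Omega^{1/2}W\Omega^{1/2},$$
where $W$ is the second-moment matrix of $N-n\ge n$ standard Gaussian vectors, independent of $\Xi$ and the host's sample.

For a large constant $R$, with probability at least $1-\epsilon/2$, both $\|S_1-I\|_F$ and $\|W-I\|_F$ are at most $R\delta$. Condition on the host's sample, $W$ and the seed, within this event.

The host's log-likelihood has gradient $\frac n2\Omega^{-1}(S_1-\Omega)\Omega^{-1}$ in $\Omega$. Its norm is $O(Rn\delta)$ on a convex set of diameter $2\delta$. The log-likelihood therefore varies by $O(R)$, so $\Xi$ has a bounded conditional density.

Put $\zeta=(S-I)/\delta$. Since $\Omega^{1/2}W\Omega^{1/2}=\Omega+\Omega^{1/2}(W-I)\Omega^{1/2}$, the map $\Xi\mapsto\zeta$ has derivative $(1-k^{-1})(\mathrm{Id}+O(R\delta))$. For large $n$ it is injective, with Jacobian bounded below. Hence
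$$\zeta\text{ has conditional density at most }C\text{, supported in a ball of radius }C.\tag{6}$$

With $\xi=(-\zeta_{xy},\zeta_{xx})$ we have
$$\mathcal L_N(\theta)=\tfrac12S_{yy}+\tfrac12\|\theta\|^2+\delta\xi(\theta).$$
For each value of $\zeta_{yy}$, a short pooled protocol is thus a $T$-round scheme with $K_T\ne\{0\}$. Also $\hat\theta=m(\xi)$, with $H=I$ and $\gamma=\delta$. By Lemma A.1, (6) and Fubini's theorem, the conditional probability of $\|\tilde\theta-\hat\theta\|\le c\delta^{T+1}$ is at most $\epsilon/2$ for small $c$. Averaging gives the required $\Omega$. ∎

### A.3 Proof of Theorem 3.4

We place copies of the quadratic problem at a sequence of scales. The copy that matters at each scale is identified by the solution at the previous scale, so the protocol cannot measure it in advance. Nested constructions of this general kind are familiar from batched optimization (Duchi et al., 2018).

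**The model.** Let $i_l=t_{l+1}-t_l-1$. By the definition of the checkpoints, the $i_l$ rounds strictly between $t_l$ and $t_{l+1}$ use fewer than $D$ functionals. Define
$$r_0=1,\qquad\gamma_l=\frac{r_l}{\sqrt{n\log n}},\qquad r_{l+1}=\frac{r_l\,\gamma_l^{\,i_l+1}}{\log n}.$$
Then $\gamma_{l+1}=\gamma_l^{\,i_l+2}/\log n$, so $\gamma_{l+1}/\log n\ge(\gamma_l/\log n)^{i_l+2}$. Since $\prod_l(i_l+2)=\alpha+1$,
$$r_{s+1}=\gamma_{s+1}/\gamma_0\ge(\gamma_0/\log n)^\alpha=(n\log^3n)^{-\alpha/2}.\tag{7}$$

Assume $\epsilon<1$ and put $\beta=\epsilon/(4d(s+1))$. The *core* and *inner core* of a cube are the concentric cubes scaled by $1-\beta$ and $1-2\beta$. Fix a smooth function $\chi$ that is supported in $(-\frac12,\frac12)^d$ and equals one on the core of that cube.

For $1\le l\le s$, take a grid of cubes of side $r_l$, with a shift to be chosen below. Let $\mathcal C_l$ be the set of its cubes that meet the unit ball $\Theta$, and write $c_\Gamma$ for the center of a cube $\Gamma$.

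An observation $z$ consists of a block $z_0\in\mathcal V$ at level $0$ and a block $z_\Gamma\in\mathcal V$ for each $\Gamma\in\mathcal C_l$ at level $l$. Let $Z\sim\mathcal N(\mu,I)$, and set
$$\mathcal L(\theta;z)=\tfrac12\|\theta\|^2+\frac1{\sqrt{\log n}}\Big[z_0(\theta)+\sum_{l=1}^s\sum_{\Gamma\in\mathcal C_l}r_l^3\,(\chi z_\Gamma)\Big(\frac{\theta-c_\Gamma}{r_l}\Big)\Big].$$

Let $\|z\|_*$ be the largest norm of a block. Terms at the same level have disjoint supports. Hence, on $\Theta$ and for $j\le3$, the $j$th derivative of the level-$l$ part of the loss is bounded by
$$C\,r_l^{3-j}\,\|z\|_*/\sqrt{\log n}.\tag{8}$$
There are at most $n^C$ blocks. For a standard Gaussian $\xi$, every fixed moment of $\|\xi\|_*/\sqrt{\log n}$ is therefore bounded. Moreover, for a suitable $C_0$, we have $\|\xi\|_*\le C_0\sqrt{\log n}$ with probability tending to one.

Our family consists of all $\mu$ with $\|\mu\|_*\le C_0\delta\sqrt{\log n}$. By (8), the first three derivatives of the loss have envelopes with bounded moments of every fixed order. Also $\mathcal L^*$, $\mathcal L_1$ and $\mathcal L_N$ are within $O_p(\delta)$ of $\frac12\|\theta\|^2$ in $C^2(\Theta)$. So RA–RD, and PA–PD, hold uniformly.

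**The prior and the shifts.** Draw $\mu=\delta\xi$ with $\xi$ standard Gaussian. Define $\mathcal G$ as in Appendix A.1, so that (5) holds.

Let $f_l$ be the population risk with the levels above $l$ deleted. Suppose all blocks of $\xi$ up to level $l$ have norm at most $C_0\sqrt{\log n}$. Then (8) shows that $\|\nabla^2f_l-I\|\le C\delta$ and that $f_l$ has a unique minimizer $m_l=O(\delta)$. For $l\ge1$ it also gives
$$\|m_l-m_{l-1}\|\le C\delta r_l^2 .\tag{9}$$
If the norm bound fails, set $m_l=0$.

For $l\ge1$, let $\Gamma_l\in\mathcal C_l$ be the cube containing $m_{l-1}$. The law of $m_{l-1}$ does not involve the level-$l$ grid. By averaging over shifts, one level at a time, we can fix the grids so that $m_{l-1}$ lies in the inner core of $\Gamma_l$ with probability at least $1-2d\beta$. This choice does not depend on the protocol.

Let $\mathcal E$ be the event that all these inclusions hold and $\|\xi\|_*\le C_0\sqrt{\log n}$. It depends only on $\xi$, and $\mathbb P(\mathcal E)\ge1-\epsilon/2-o(1)$. On $\mathcal E$ we have $\theta^*=m_s$.

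**Claim.** *Let $0\le l\le s$, and let $\check\theta$ be any function of $\mathcal G$ and the replies before round $t_{l+1}$. Then, uniformly over $\check\theta$, $k$ and the protocol,*
$$\mathbb P\big(\mathcal E,\ \|\check\theta-m_l\|\le\sqrt d\,r_{l+1}\big)\to0 .$$

The theorem follows from the case $l=s$, inequality (7), and averaging over $\xi\in\mathcal E$. We prove the claim by induction on $l$.

**Base case.** Condition on $\mathcal G$ and on all blocks except $\xi_0$. Then $\xi_0$ has density at most one. The first $i_0$ rounds form a scheme for $\xi_0$ with a nonzero kernel. On $\mathcal E$ we have $m_0=m(\xi_0)$, with $H=I$ and $\gamma=\gamma_0$.

Since $r_1=\gamma_0^{\,i_0+1}/\log n$, Lemma A.1 shows that for each fixed $R$ the probability in the claim is at most $\mathbb P(\|\xi_0\|>R)+o(1)$. Let $R\to\infty$.

**Inductive step: the relevant block is still uncertain.** Let $l\ge1$, and let $\zeta$ be the vector of all level-$l$ blocks of $\xi$. Let $\mathcal F$ be generated by $\mathcal G$, the blocks at all other levels, and the replies through round $t_l$.

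Given $\mathcal G$ and the other blocks, these replies are adaptive linear measurements of $\zeta$. So, given $\mathcal F$, the vector $\zeta$ is Gaussian with covariance $(I-\Pi)/2$. Here $\Pi$ is the projection onto the span of the level-$l$ coefficient vectors of the functionals used so far. Its trace is at most $Q=\sum_tq_t$.

Call $\Gamma\in\mathcal C_l$ *exposed* if the diagonal block $\Pi_{\Gamma\Gamma}$ has trace greater than $1/2$. At most $2Q$ cubes are exposed.

The functionals through round $t_l$ are chosen from $\mathcal G$ and the replies *before* round $t_l$. Hence the centers of the exposed cubes, listed in a fixed order, are estimators covered by the claim at level $l-1$. The center of $\Gamma_l$ is within $\sqrt d\,r_l$ of $m_{l-1}$. A union bound gives
$$\mathbb P(\mathcal E,\ \Gamma_l\text{ is exposed})\to0 .\tag{10}$$

The cube $\Gamma_l$ is $\mathcal F$-measurable. If it is not exposed, $\xi_{\Gamma_l}$ has conditional covariance at least $I/4$, and so conditional density at most one.

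By Gaussian regression, $\zeta$ is a linear function of $\xi_{\Gamma_l}$ plus a residual that is independent of $\xi_{\Gamma_l}$ given $\mathcal F$. Condition on this residual too. The next $i_l$ rounds then form a scheme for $\xi_{\Gamma_l}$ with fewer than $D$ functionals.

**Inductive step: reduction to a quadratic.** On $\mathcal E$ and for large $n$, consider the open ball of radius $\beta r_l/4$ about $m_{l-1}$. By (9), it contains $m_l$ and lies in the cores of $\Gamma_1,\dots,\Gamma_l$. On this ball both $f_{l-1}$ and $f_l$ are exactly quadratic.

Write $\xi_{\Gamma_l}=(b,A)$, $H=\nabla^2f_{l-1}(m_{l-1})$ and $x_0=(m_{l-1}-c_{\Gamma_l})/r_l$. Then, within the ball,
$$r_l^{-2}f_l(m_{l-1}+r_lx)=\text{const}+\tfrac12x^\top Hx+\gamma_l\,\xi'(x),\qquad\xi'=(b+Ax_0,\ A).$$
Therefore $m_l=m_{l-1}+r_l\,m(\xi')$, with $\gamma=\gamma_l$.

The quantities $m_{l-1}$, $H$ and $x_0$ are $\mathcal F$-measurable, and $\|H-I\|\le1/2$. The linear map $\xi_{\Gamma_l}\mapsto\xi'$ preserves volume and has norm at most $1+\sqrt d$. With $\hat m=(\check\theta-m_{l-1})/r_l$, the event in the claim implies
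$$\|\hat m-m(\xi')\|\le\frac{\sqrt d}{\log n}\,\gamma_l^{\,i_l+1}.$$

By Lemma A.1 and (10), for each fixed $R$ the probability in the claim is at most $\mathbb P(\|\xi_{\Gamma_l}\|>R)+o(1)$. Since $\Gamma_l$ depends only on lower levels, $\xi_{\Gamma_l}$ is unconditionally standard Gaussian. Letting $R\to\infty$ completes the induction. ∎

### A.4 Proof of Theorem 3.5

Let $A=\nabla^2\Delta(\theta^*)$, which is $O_p(\delta)$ by RD. Define
$$\omega(h)=\sup_{\|\theta-\theta^*\|\le h}\|\nabla^2\Delta(\theta)-A\| .$$
The next lemma is proved in Appendix B.2.

**Lemma A.2.** *In a regular model, $\mathbb E\,\omega(h)\le C\delta h$ for $0<h\le\rho$.*

Since $\omega$ is monotone, a random radius $h=O_p(h_n)$ with $h_n\to0$ satisfies $\omega(h)=O_p(\delta h_n)$.

By RB and RD, with probability tending to one, $\mathcal L_1$ and $\mathcal L_N$ are $\mu_-/2$-strongly convex on a fixed ball about $\theta^*$. With RC this gives $\hat\theta_1-\theta^*=O_p(\delta)$ and $\hat\theta-\theta^*=O_p(N^{-1/2})$. Lemma A.2 gives $\|B_t\|=O_p(\delta)$. So, with probability tending to one, $\hat\theta\in\mathcal B$, $\nabla\mathcal L_N(\hat\theta)=0$, and every surrogate is $\mu_-/4$-strongly convex on $\mathcal B$.

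Put $e_t=\|\theta^{(t)}-\hat\theta\|$ and $\bar e_t=e_t+\|\hat\theta-\theta^*\|$. Strong convexity gives $e_t\le C\|\nabla\tilde{\mathcal L}_t(\hat\theta)\|$. Moreover,
$$\nabla\tilde{\mathcal L}_t(\hat\theta)=\nabla\Delta(\theta^{(t-1)})-\nabla\Delta(\hat\theta)-B_t(\theta^{(t-1)}-\hat\theta).$$
Hence
$$e_t\le C\big(\omega(\bar e_{t-1})+\|B_t-A\|\big)\,e_{t-1}.\tag{11}$$

Let $P_l=\prod_{i<l}(t_{i+1}-t_i+1)$, with $P_0=1$. For $t_l\le t<t_{l+1}$, put $a_t=(t-t_l+2)P_l-1$. We show by induction on $t$ that
$$e_t=O_p\big(\delta^{a_t}+\delta N^{-1/2}\big),\qquad\|B_t-A\|=O_p\big(\delta^{P_l}+\delta N^{-1/2}\big).$$

Both bounds hold at $t=0$. For $t\ge1$ we have $a_{t-1}=a_t-P_l\ge P_l-1$, so
$$\omega(\bar e_{t-1})=O_p\big(\delta^{P_l}+\delta N^{-1/2}\big).$$
If $t=t_l$, this also bounds $\|B_t-A\|$. Otherwise $B_t=B_{t-1}$. In both cases (11) gives the bound on $e_t$. Finally, $a_T=\alpha$. ∎

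### A.5 Proof of Theorem 3.3

We keep the notation of Appendix A.4 and put $h_t=(\delta\log n)^t$.

In round $t$, use $q_t-d$ functionals to request Hessian entries at $\theta^{(t-1)}$ directly. For each $t<T$, also choose a map $\mathsf S_t$ that lists $d$ entries of a symmetric matrix. In total there are
$$\sum_t(q_t-d)+(T-1)d\ge D-d$$
slots, so every one of the $D-d$ entries can be assigned a slot.

Use the remaining $d$ functionals in each round to obtain
$$y_t=\nabla\Delta(\theta^{(t-1)})+h_t\,\mathsf S_t\nabla^2\Delta(\theta^{(t-1)})\quad(t<T),\qquad y_T=\nabla\Delta(\theta^{(T-1)}).$$
The host computes these by subtracting its own values from the pooled ones.

For $t<T$, let $\theta^{(t)}$ minimize $\mathcal L_1(\theta)+\langle y_t,\theta\rangle$ over $\mathcal B$. As before,
$$e_t\le C\|y_t-\nabla\Delta(\hat\theta)\|=O_p(\delta)\,(e_{t-1}+h_t).$$
By induction, $e_t=o_p(h_{t+1})$ and $e_t=O_p(\delta)$ for $0\le t<T$. By Lemma A.2, $\nabla^2\Delta=A+O_p(\delta^2)$ uniformly on the convex hull of these iterates and $\hat\theta$.

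The directly requested entries therefore equal those of $A$ up to $O_p(\delta^2)$. For $t<T$,
$$\frac{y_t-y_T}{h_t}=\mathsf S_tA+Av_t+O_p(\delta^2),\qquad v_t=\frac{\theta^{(t-1)}-\theta^{(T-1)}}{h_t}=o_p(1).$$

The host knows the vectors $v_t$. It thus observes a known linear image of $A$ with error $O_p(\delta^2)$. The linear map is an $o_p(1)$ perturbation of one that lists every entry. Least squares therefore gives a symmetric $B_T=A+O_p(\delta^2)$.

Use this $B_T$ in (4). By (11), $e_T=O_p(\delta^2e_{T-1})=O_p(\delta^{T+2}\log^Tn)$. ∎

### A.6 Proof of Corollary 3.6

Each checkpoint uses at least $D$ numbers, so a schedule has $s'\le s$ checkpoints. The factors in (3) are $s'+1$ integers, each at least two, with sum $T+s'+2$. Every such list arises from some choice of $t_1,\dots,t_{s'}$. The product is largest when the factors differ by at most one, which gives $\alpha(T,s')$.

If $s'<T$, some factor $j$ is at least three. Replacing it by the two factors $2$ and $j-1$ increases the product. So $\alpha(T,s')$ increases with $s'$. Theorem 3.4 now gives (a), and Theorem 3.5 gives (b). ∎

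### A.7 Proof of Theorem 3.7

Use the prior, the conditioning and the notation of Appendix A.2. By (6), $\xi=(b,A)$ lies in a ball of fixed radius. Up to an error $O(e^{-c'N})$ in total variation, $\pi_N$ equals $\mathcal N(m,(NG)^{-1})$, where $G=I+\delta A$ and $m=m(\xi)$.

Comparing one-dimensional marginals shows that two such Gaussian laws are at distance at least
$$c'\min\{1,\ \|G-G'\|+\sqrt N\|m-m'\|\}.$$
Also $\delta A=G-I$ and $\delta b=-Gm$. Hence, for fixed $c>0$, large $n$ and any $\tilde\pi$, the set of $\xi$ in the ball with $\|\tilde\pi-\pi_N\|_1\le c\delta$ has diameter at most $Cc$.

Fix $\zeta_{yy}$, and for the moment give $\xi$ the standard Gaussian law. Given the answers, $\tilde\pi$ is fixed, while the coordinate of $\xi$ along a unit vector of $K_T$ is standard normal. So the event $\|\tilde\pi-\pi_N\|_1\le c\delta$, within the ball, has Gaussian probability at most $Cc$.

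The Gaussian density is bounded below on the ball, so this event has volume $O(c)$. By (6), its actual conditional probability is also $O(c)$. Take $c$ small and average over $\Omega$. ∎

## Appendix B. Proofs of the auxiliary results

### B.1 Proof of Lemma A.1

Let $\xi$ be standard Gaussian. Its density is bounded below on the ball of radius $R$, so it suffices to make the probability of the stated set arbitrarily small.

On this ball, $G=H+\gamma A$ has eigenvalues in $[1/4,2]$, and $m=m(\xi)$ has norm at most $1/4$. Differentiating $Hm+\gamma\nabla\xi(m)=0$ in a direction $\phi\in\mathcal V$ gives
$$\partial_\phi m=-\gamma G^{-1}\nabla\phi(m).\tag{12}$$

We will choose constants $\Lambda\ge1$, then $\eta_1\le1/4$, and then $\eta$. Put $\tau=\eta_1\gamma^T$.

**Step 1: minors vary slowly at a typical point.** For $1\le t\le T$, the space $K_t$ is determined by the answers in the first $t-1$ rounds. Choose an orthonormal basis of it from those answers. For $x\in\mathbb R^d$, define
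$$J_t(x):K_t\oplus\mathbb R^d\to\mathbb R^d,\qquad J_t(x)(\psi,w)=\nabla\psi(x)+\tau w .$$
Its matrix has rank $d$, and its entries are affine in $x$.

Let $p$ be a $d\times d$ minor of $J_t(m(\xi))$. With $K_t$ held fixed, $p$ is a ratio of polynomials in $\xi$ of degree at most $d^2$.

Given the first $t-1$ rounds, $\xi$ is standard Gaussian on a translate of $K_{t-1}$. Consider a line in this translate that is parallel to a basis vector of $K_{t-1}$ and meets the ball, with parameter $u$. On it, either $p$ vanishes identically, or $p'/p$ is a sum of at most $2d^2$ terms $\pm(u-z_i)^{-1}$ with $z_i\in\mathbb C$. In both cases $|p'|\le\Lambda|p|$ outside a set of length $8d^4/\Lambda$.

Take a union bound over rounds, minors and basis vectors. Outside an event of probability $C/\Lambda$, every $\xi$ in the ball satisfies
$$|\partial_\phi p|\le\sqrt D\,\Lambda\,\|\phi\|\,|p|\quad\text{for all }t,\text{ all }d\times d\text{ minors }p\text{ of }J_t(m),\text{ and all }\phi\in K_{t-1}.\tag{13}$$
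Here $C$ depends only on $d$ and $T$. In particular it does not depend on $\tau$.

**Step 2: an unmeasured direction carries uncertainty from round to round.** This step is a quantitative form of a classical fact: at a point of maximal rank, the derivative of a family of matrices maps the kernel into the image (compare Flanders, 1962).

Fix $\xi$ in the ball that satisfies (13) and has $K_T\ne\{0\}$. We show that, if $\eta_1$ is small, then
$$\|\nabla\psi(m)\|>\tau\|\psi\|\quad\text{for some }\psi\in K_T.\tag{14}$$

Suppose not, and take a unit vector $\psi=(e,E)\in K_T$. Then $\|e\|\le\tau+\|m\|\le1/2$, so $\|E\|\ge1/(2\sqrt d)$. The vector
$$\nu=\big(\psi,\ -\nabla\psi(m)/\tau\big)$$
has norm at most two. Since $K_T\subset K_t$, it lies in the kernel of $J=J_t(m)$ for every $t$.

Fix $t$ and $\phi\in K_{t-1}$. Let $J_I$ be a $d\times d$ submatrix of $J$ with the largest absolute determinant, and write $J=J_IX$. By Cramer's rule, each entry of $X$ is zero or, up to sign, a minor of $J$ divided by $\det J_I$. With the column set $I$ held fixed, (13) gives $\|\partial_\phi X\|\le C\Lambda\|\phi\|$.

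Since $X\nu=0$,
$$(\partial_\phi J)\,\nu=J_I\,(\partial_\phi X)\,\nu .$$
By (12), the left side equals $E\,\partial_\phi m=-F\nabla\phi(m)$, where $F=\gamma EG^{-1}$. The right side is $J$ applied to a vector of norm at most $C\Lambda\|\phi\|$. So there are $\phi'\in K_t$ and $w'\in\mathbb R^d$ with
$$F\nabla\phi(m)=\nabla\phi'(m)+\tau w',\qquad\|\phi'\|+\|w'\|\le C_1\Lambda\|\phi\|,\tag{15}$$
where $C_1\ge1$ depends only on $d$.

The matrix $F$ has norm at most one and is similar to the symmetric matrix $\gamma G^{-1/2}EG^{-1/2}$. It therefore has a real unit eigenvector $v$ whose eigenvalue has modulus at least $\gamma/(4\sqrt d)$.

Start from $\phi_0=(v,0)\in K_0$, for which $\nabla\phi_0(m)=v$. Applying (15) for $t=1,\dots,T$ gives $\phi_T\in K_T$ and vectors $w_t$, all of norm at most $(C_1\Lambda)^T$, with
$$F^Tv=\nabla\phi_T(m)+\tau\sum_{t=1}^TF^{T-t}w_t .$$
Here $F^T$ denotes the $T$th power. Because (14) is assumed to fail, $\|\nabla\phi_T(m)\|\le\tau\|\phi_T\|$. Consequently,
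$$\Big(\frac{\gamma}{4\sqrt d}\Big)^T\le(T+1)(C_1\Lambda)^T\,\eta_1\gamma^T .$$
This is false once $\eta_1$ is small in terms of $d$, $T$ and $\Lambda$. So (14) holds.

**Step 3: the output misses the minimizer.** By (14), some basis vector $\psi$ of $K_T$ satisfies $\|\nabla\psi(m)\|>\tau/\sqrt D$.

Condition on all the answers, which fixes $\hat m$. Fix a basis vector $\psi$ of $K_T$, and condition also on the coordinates of $\xi$ orthogonal to $\psi$. The remaining coordinate $u$ is standard normal. Write $m_u$ and $G_u$ for the corresponding values of $m$ and $G$.

Call $u$ *bad* if
$$\|\xi\|\le R,\qquad\|\nabla\psi(m_u)\|>\tau/\sqrt D,\qquad\|\hat m-m_u\|\le\eta\gamma^{T+1}.$$
For two bad values $u$ and $u'$, the stationarity equations give the identity
$$G_{u'}(m_u-m_{u'})=\gamma\,(u'-u)\,\nabla\psi(m_u).$$
Hence $|u-u'|\le4\sqrt D\,\eta/\eta_1$.

Summing over at most $D$ basis vectors, the set in the lemma has probability at most
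$$C/\Lambda+4D^{3/2}\,\eta/\eta_1 .$$
Choose $\Lambda$ large, then $\eta_1$ as in Step 2, and then $\eta$ small. ∎

### B.2 Proof of Lemma A.2

We use the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35). For a class $\mathcal H$ with envelope $\bar h$, the empirical process $\mathbb G_n$ satisfies
$$\mathbb E\sup_{g\in\mathcal H}|\mathbb G_ng|\le C\int_0^{\|\bar h\|_{L_2}}\sqrt{1+\log N_{[\,]}(u,\mathcal H,L_2)}\,du .$$

Fix indices $a,b$, and let $\mathcal H$ consist of the functions
$$z\mapsto\partial_{ab}\mathcal L(\theta;z)-\partial_{ab}\mathcal L(\theta^*;z),\qquad\|\theta-\theta^*\|\le h .$$
By RD, this class has envelope $hM$ and is $M$-Lipschitz in $\theta$. A net of the parameter ball gives
$$N_{[\,]}\big(uh\|M\|_{L_2},\mathcal H,L_2\big)\le(C/u)^d\qquad\text{for }0<u\le1 .$$
The integral is therefore at most $Ch$.

Apply this bound to the host's sample and to the pooled sample, and sum over $a,b$. The population means cancel in $\Delta$, so $\mathbb E\,\omega(h)\le Ch\,(n^{-1/2}+N^{-1/2})\le C'\delta h$. ∎
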